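\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\bigskip\par\noindent{\bf #1}\ }
\newcommand{\pf}{\medskip\par\noindent{\sc Proof.\ }}
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{A Specific-Heat Bound for the Wolff Algorithm\\
and Other Algorithms Built from Metropolis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Monte Carlo algorithm in which the temperature enters only through Metropolis tests, and which preserves the Gibbs distribution throughout an interval of temperatures. We prove that its mean number of rejections per effectively independent measurement of the energy is at least the heat capacity $\beta^2\var(H)$. The number and order of the tests may depend on earlier outcomes, detailed balance is not required, and the constant is optimal. For Wolff's single-cluster algorithm this gives $\tau_{int,H}\ge C_h/2$ in the usual CPU units, where $C_h$ is the specific heat, for Potts and $O(N)$ ferromagnets on every finite graph at every temperature. Thus the Li--Sokal bound $z\ge\alpha/\nu$ holds for the Wolff algorithm. We also obtain bounds for arbitrary observables. At the first-order transition of the large-$q$ Potts model, we obtain an exponential bound for all such algorithms whose number of rejections per step is at most proportional to the volume.
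\end{abstract}

\noindent{\bf PACS number(s):} 05.10.Ln, 02.50.Ga, 05.50.+q, 64.60.Ht

\clearpage

In 1989 Wolff \cite{Wolff} introduced a single-cluster variant of the Swendsen--Wang (SW) algorithm \cite{SW}, and it has become a standard tool for simulating ferromagnets near criticality. In the same year Li and Sokal \cite{LS} proved that the autocorrelation time of the SW algorithm is at least a multiple of the specific heat, so that its dynamic critical exponent satisfies $z\ge\alpha/\nu$. Their argument was later adapted to several related algorithms \cite{LSext}. Caracciolo, Pelissetto and Sokal \cite{CPS} found a bound of the same form for every algorithm consisting of one reversible proposal followed by one accept/reject decision.

These results do not cover the Wolff algorithm. Its steps have a random cost, and comparing one step with an SW sweep loses a power of the lattice size \cite{note}. Coddington and Baillie \cite{CB} found numerically that its autocorrelation time for the Ising model is roughly linear in the specific heat, and later simulations have also been compared with the Li--Sokal bound \cite{DQB}. To our knowledge, however, that bound has not been proved for this algorithm.

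Here we prove it as a case of a general law. Suppose that an algorithm learns the temperature only by making Metropolis tests, and that it remains correct when the temperature is changed slightly. Then
\begin{equation}
 2\tau_{int,H}\times(\hbox{mean number of rejections per step})
 \;\ge\;\beta^2\var(H) . \label{law}
\end{equation}
Cluster algorithms are usually called rejection-free, but each activated bond is the rejection of a Metropolis test on one term of the Hamiltonian. In the Wolff algorithm each rejection adds exactly one site to the cluster, so the left side of (\ref{law}) measures CPU time.

We first define the class of algorithms. Let $\pi^{(0)}$ be a $\sigma$-finite measure on a state space $S$, let $H$ be a real measurable function on $S$, and for $\beta>0$ put
\begin{equation}
 \pi_\beta(dx)\;=\;Z(\beta)^{-1}e^{-\beta H(x)}\,\pi^{(0)}(dx) .
\end{equation}
As in \cite{CPS}, $H$ may be only a part of the Hamiltonian, the rest being included in $\pi^{(0)}$.

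A {\em Metropolis test at level}\/ $u\in[0,\infty]$ draws a fresh random number $\xi\ge0$ with density $\beta e^{-\beta\xi}$ and returns $\min(\xi,u)$. The test is passed if $\xi\ge u$, which has probability $e^{-\beta u}$. Otherwise it is a {\em rejection}. Most algorithms use only this one bit, but we allow them to use the returned value as well.

A {\em test algorithm}\/ is a program, not depending on $\beta$, that turns the current state $X_0$ into a new state $X_1$. It has an unlimited supply of ordinary random numbers, whose law does not depend on $\beta$. At each stage it either calls one more Metropolis test, or stops and outputs $X_1$. This decision, the level $u$ and the output may be any measurable functions of $X_0$, of the ordinary random numbers, and of the values returned by earlier tests. We call the algorithm {\em correct at}\/ $\beta$ if $Z(\beta)<\infty$ and if, with the tests run at this $\beta$, it stops almost surely and leaves $\pi_\beta$ invariant.

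Fix $\beta$, and write $\pi=\pi_\beta$. Brackets $\av{\cdot}$ denote expectations for the stationary chain $X_0,X_1,\ldots$ at this temperature, and $P$ is its transition operator. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Let $K$ be the number of rejections in the step from $X_0$ to $X_1$, and set
\begin{equation}
 \Delta H=H(X_1)-H(X_0),\qquad R=\av{K},\qquad C=\beta^2\var(H).
\end{equation}
Thus $C$ is the heat capacity. For a system of $V$ sites, $C_h=C/V$ is the specific heat.

All our results come from the following inequality between energy changes and rejections.

\head{Proposition.}
Let $0<|s|<1$, and let a test algorithm be correct at $\beta$ and at $(1+s)\beta$. Then for all nonnegative $\psi,\varphi\in L^2(\pi)$,
\begin{equation}
 \Bigl\langle (1-s^2)^{K/2}\,e^{s\beta\Delta H/2}\,
      \psi(X_0)\,\varphi(X_1)\Bigr\rangle
 \;\le\;\|\psi\|\,\|\varphi\| . \label{master}
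\end{equation}

\pf
The value $v$ returned by a test at level $u$ has density $\beta e^{-\beta v}$ on $[0,u)$ and an atom $e^{-\beta u}$ at $u$. Replacing $\beta$ by $(1\pm s)\beta$ multiplies the density by $(1\pm s)e^{\mp s\beta v}$ and the atom by $e^{\mp s\beta v}$. Nothing else in the program depends on $\beta$. Hence, given $X_0$, the weight of a completed step is multiplied by
\begin{equation}
 \Lambda_\pm\;=\;(1\pm s)^K e^{\mp s\beta U},
\end{equation}
where $U$ is the sum of the returned values. (To see this, consider the steps that stop after exactly $n$ tests, and sum over $n$.) Note that
\begin{equation}
 \Lambda_+\Lambda_-\;=\;(1-s^2)^K . \label{product}
\end{equation}

The probability of stopping at inverse temperature $(1-s)\beta$ is at most 1, so
\begin{equation}
 \av{\Lambda_-\,\psi(X_0)^2}\;\le\;\|\psi\|^2 . \label{minus}
\end{equation}
The measure $\pi_{(1+s)\beta}$ is a constant multiple of $e^{-s\beta H}\pi$. Its invariance, applied to the nonnegative function $e^{s\beta H}\varphi^2$, gives
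\begin{equation}
 \av{\Lambda_+\,e^{s\beta\Delta H}\,\varphi(X_1)^2}\;=\;\|\varphi\|^2 .
 \label{plus}
\end{equation}
Now (\ref{master}) follows from (\ref{product})--(\ref{plus}) by the Schwarz inequality.
\epf

Physically, a step that changes the energy by $\Delta H$ joins two states whose relative weight is sensitive to temperature shifts $\delta\beta\sim1/|\Delta H|$. A correct algorithm must respond to such shifts. But a step with $K$ rejections can resolve $\beta$ only to within about $\beta/\sqrt K$. So $\beta|\Delta H|$ is typically at most of order $\sqrt K$, however many spins have been changed.

We now turn to autocorrelation times. For a nonconstant real observable $A\in L^2(\pi)$, let
\[
 \rho_{AA}(t)=\frac{\cov(A(X_0),A(X_t))}{\var(A)},\qquad
 \bar A_T=\frac1T\sum_{t=0}^{T-1}A(X_t),
\]
and define
\begin{equation}
 \tau_{int,A}=\liminf_{T\to\infty}\frac{T\var(\bar A_T)}{2\var(A)},\qquad
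 \tau_{exp,A}=\limsup_{t\to\infty}\frac{t}{-\log|\rho_{AA}(t)|} .
\end{equation}
The first of these equals $\frac12+\sum_{t\ge1}\rho_{AA}(t)$ whenever this series converges. One effectively independent measurement of $A$ takes $2\tau_{int,A}$ steps.

\head{Theorem 1.}
Let a test algorithm be correct at $\beta$ and at a sequence of other inverse temperatures converging to $\beta$. Suppose that $R$ and $C$ are finite and nonzero.

\smallskip\noindent
(a) For every nonconstant $A\in L^2(\pi)$ and every $T\ge1$,
\begin{equation}
 \var(\bar A_T)\;\ge\;\frac{\beta^2\cov(A,H)^2}{C+(T-1)R} . \label{finiteT}
\end{equation}
Consequently
\begin{equation}
 \tau_{int,A}\;\ge\;\frac{\beta^2\cov(A,H)^2}{2R\,\var(A)},
 \qquad\hbox{and in particular}\qquad
 \tau_{int,H}\;\ge\;\frac{C}{2R} . \label{tauint}
\end{equation}
(b) For every $t\ge0$,
\begin{equation}
 \rho_{HH}(t)\;\ge\;\frac{C-tR}{C+tR} . \label{rho}
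\end{equation}
In particular, $\beta^2\av{(\Delta H)^2}\le4R$.

\smallskip\noindent
(c) If in addition $P$ satisfies detailed balance, then
\begin{equation}
 \tau_{exp,H}\;\ge\;\frac{C}{2R}-\frac12 . \label{tauexp}
\end{equation}

\pf
Put $h=\beta(H-\av H)$, so that $\|h\|^2=C$. We begin by expanding (\ref{master}) to second order in $s$. Let $a,b$ be bounded functions of mean zero, and set
\[
 Y=\tfrac12\beta\Delta H+a(X_0)+b(X_1),\qquad
 W_s=sY+\tfrac12K\log(1-s^2).
\]
By stationarity $\av Y=0$, so $\av{W_s}=\frac12R\log(1-s^2)$. With $\psi=e^{sa}$ and $\varphi=e^{sb}$, the Proposition gives
\[
 \av{e^{W_s}}\;\le\;1+s^2(\|a\|^2+\|b\|^2)+O(|s|^3)
\]
along a sequence $s\to0$. The random variables $(e^{W_s}-1-W_s)/s^2$ are nonnegative and converge to $Y^2/2$. Fatou's lemma therefore yields
\begin{equation}
 \av{Y^2}\;\le\;R+2\|a\|^2+2\|b\|^2 . \label{second}
\end{equation}
By continuity this holds for all $a,b\in L^2(\pi)$ of mean zero.

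Given $g\in L^2(\pi)$ of mean zero, take $a=Pg-h/2$ and $b=g-h/2$. Then $Y=(Pg-h)(X_0)+g(X_1)$, and
\[
 \av{Y^2}=3\|Pg\|^2-4(h,Pg)+\|h\|^2+\|g\|^2 .
\]
So (\ref{second}) becomes $2(h,g-Pg)\le R+Q(g)$, where
\[
 Q(g)\;=\;\|g\|^2-\|Pg\|^2\;=\;\bigl\langle[g(X_1)-Pg(X_0)]^2\bigr\rangle .
\]
Replacing $g$ by $\lambda g$ and optimizing over real $\lambda$, we obtain
\begin{equation}
 (h,\,g-Pg)^2\;\le\;R\,Q(g) . \label{key}
\end{equation}

(a) We may assume $\av A=0$. Let $g_k=\sum_{j=0}^{k-1}P^jA$, so that $g_0=0$ and $A=g_{k+1}-Pg_k$. Then
\[
 T\bar A_T=g_T(X_0)+\sum_{t=1}^{T-1}
   \bigl[g_{T-t}(X_t)-Pg_{T-t}(X_{t-1})\bigr] .
\]
The terms on the right are orthogonal by the Markov property. Hence
\[
 T^2\var(\bar A_T)=\|g_T\|^2+\sum_{k=1}^{T-1}Q(g_k) .
\]
On the other hand, $TA=g_T+\sum_{k=1}^{T-1}(g_k-Pg_k)$. Take the inner product with $h$, and use (\ref{key}) and the Schwarz inequality:
\[
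 T|(h,A)|\;\le\;\sqrt C\,\|g_T\|+\sum_{k=1}^{T-1}\sqrt{R\,Q(g_k)}
 \;\le\;\sqrt{C+(T-1)R}\;\sqrt{T^2\var(\bar A_T)} .
\]
This is (\ref{finiteT}), and (\ref{tauint}) follows on letting $T\to\infty$.

(b) Write $\rho=\rho_{HH}(t)$, and apply (\ref{key}) to $g=h,Ph,\ldots,P^{t-1}h$. The sum of the $Q(P^kh)$ telescopes, so
\[
 C(1-\rho)=\sum_{k=0}^{t-1}(h,P^kh-P^{k+1}h)
 \;\le\;\sqrt{tR}\,\sqrt{C-\|P^th\|^2} .
\]
Since $\|P^th\|^2\ge C\rho^2$, it follows that $C(1-\rho)\le tR(1+\rho)$. This is (\ref{rho}). Also $\beta^2\av{(\Delta H)^2}=2C[1-\rho_{HH}(1)]\le4R$.

(c) We may assume $R<C$. The spectral theorem and Jensen's inequality give $\rho_{HH}(2t)\ge\rho_{HH}(1)^{2t}$. By (b),
\[
 \tau_{exp,H}\;\ge\;1\Big/\log\frac{C+R}{C-R}\;\ge\;\frac{C-R}{2R} .
\]
\epf

One can think of the simulation as a thermometer. One equilibrium configuration determines $\beta$ to relative accuracy $C^{-1/2}$, so $n$ independent ones determine it to accuracy $(nC)^{-1/2}$. Apart from the initial configuration, all this information has come from the tests. It therefore takes about $nC$ rejections.

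This idea is that of the Cram\'er--Rao inequality for sequential experiments \cite{Wolfowitz}. It has been used to bound the cost of simulating one coin by another \cite{factory}, to bound the efficiency of estimators based on Gibbs samplers \cite{GMW}, and to derive kinetic and thermodynamic uncertainty relations \cite{KUR}. The control of a cluster's boundary by the square root of its size is familiar from percolation \cite{AKN}, and exponential weights like those in (\ref{master}) are familiar from heat-kernel bounds \cite{Davies}. What we add is that the Fisher information of an arbitrary algorithm of the above kind is controlled by its rejections, and that for cluster growth these measure the CPU time.

The constant in (\ref{tauint}) is optimal. Take $S=[0,\infty)^n$ with Lebesgue measure, and $H=x_1+\dots+x_n$. Let a step replace $(x_1,\ldots,x_n)$ by $(x_2,\ldots,x_n,\xi)$, where $\xi$ is returned by a test at level $\infty$. Then $R=1$, $C=n$ and $\rho_{HH}(t)=(1-t/n)_+$, so that $\tau_{int,H}=C/2R$ exactly. Here $\tau_{exp,H}=0$, which shows that (c) can fail without detailed balance.

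Using the Proposition at finite $s$, we can also rule out large jumps in energy.

\head{Theorem 2.}
Let a test algorithm be correct throughout $[\beta,(1+s_0)\beta]$, where $0<s_0\le\frac12$, and suppose that $K\le r$ almost surely, where $r>0$. Then for every $w>0$,
\begin{equation}
 \Prob(\Delta H\ge w)\;\le\;\eta\;\equiv\;
 \exp\left[-\min\left(\frac{s_0\beta w}{4},\,\frac{\beta^2w^2}{16r}\right)\right].
 \label{tail}
\end{equation}
Moreover, let $B$ be the indicator of $\{H\le E_0\}$, suppose that $\var(B)>0$, and put $\delta=\pi(E_0<H<E_0+w)$. Then
\begin{equation}
 \rho_{BB}(t)\;\ge\;1-\frac{t\,(\delta+\eta)}{\var(B)} . \label{tunnel}
\end{equation}

\pf
For $0<s\le s_0$, the Proposition with $\psi=\varphi=1$ gives
\[
 \av{e^{s\beta\Delta H/2}}\;\le\;(1-s^2)^{-r/2}\;\le\;e^{rs^2}.
\]
Choose $s=\min(s_0,\beta w/4r)$. Markov's inequality bounds $\Prob(\Delta H\ge w)$ by $e^{rs^2-s\beta w/2}\le e^{-s\beta w/4}=\eta$.

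A step that leaves $\{H\le E_0\}$ either lands in $\{E_0<H<E_0+w\}$ or has $\Delta H\ge w$. Summing over $t$ steps, we get
\[
 \var(B)\,[1-\rho_{BB}(t)]=\Prob\bigl(B(X_0)=1,\ B(X_t)=0\bigr)
 \;\le\;t(\delta+\eta).
\]
\epf

\head{Example 1.} {\em The Metropolis algorithm.}\/
Propose $x\to x'$ by a matrix that satisfies detailed balance for $\pi^{(0)}$, and make one test at level $[H(x')-H(x)]_+$. Then $R$ is the rejection rate. It is at most the fraction $f_+$ of proposals that raise the energy. So Theorem~1 contains the bound of \cite{CPS}, which is of order $C/f_+$, though with a smaller constant. It is stronger than that bound when $R\ll f_+$. Test algorithms can be composed and mixed freely, and their rejections simply add.

\bigskip

The main use of the theorem is for algorithms in which the outcome of one test decides which tests are made next.

\head{Example 2.} {\em The Wolff algorithm.}\/
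Let $H=\sum_{\{x,y\}}H_{xy}(\sigma_x,\sigma_y)$ on a finite set of $V$ sites, with $\pi^{(0)}$ uniform. Take $H_{xy}=-J_{xy}\delta_{\sigma_x\sigma_y}$ for the $q$-state Potts model, or $H_{xy}=-J_{xy}\,\sigma_x\cdot\sigma_y$ for the $O(N)$ model. The couplings $J_{xy}\ge0$ are arbitrary but not all zero.

One step chooses a uniformly random seed site and an involution $\theta$ of the spin space. For the $O(N)$ model $\theta$ is a uniformly random reflection. For the Potts model it exchanges the color of the seed with a uniformly chosen other color. A cluster $\Gamma$ is then grown from the seed. As long as there is an unexamined pair $x\in\Gamma$, $y\notin\Gamma$, one examines it and adds $y$ to $\Gamma$ with probability $1-e^{-\beta u}$, where
\begin{equation}
 u=\bigl[H_{xy}(\theta\sigma_x,\sigma_y)-H_{xy}(\sigma_x,\sigma_y)\bigr]_+ .
 \label{level}
\end{equation}
Finally $\theta$ is applied to all the spins in $\Gamma$. It is customary to convert autocorrelation times into units of $V$ spin updates, by putting
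\[
 \tau^{CPU}\;=\;\tau\,\av{|\Gamma|}/V .
\]

\head{Corollary 1.}
For the Wolff algorithm for any of these models, at every $\beta>0$,
\begin{equation}
 \tau^{CPU}_{int,H}\;\ge\;\frac{C_h}{2},\qquad
 \tau^{CPU}_{exp,H}\;\ge\;\frac{C_h-1}{2}, \label{wolff}
\end{equation}
and for every nonconstant $A\in L^2(\pi)$,
\begin{equation}
 \tau^{CPU}_{int,A}\;\ge\;\frac{\beta^2\cov(A,H)^2}{2V\var(A)} . \label{wolffA}
\end{equation}

\pf
Each examination is a Metropolis test at the level (\ref{level}), which does not depend on $\beta$. The site $y$ joins the cluster exactly when the test is a rejection. Hence this is a test algorithm, with
\[
 K=|\Gamma|-1 .
\]
It satisfies detailed balance at every $\beta$ \cite{Wolff}. Now apply Theorem~1, using $R<\av{|\Gamma|}\le V$.
\epf

At a critical point where $C_h\sim L^{\alpha/\nu}$, this is the inequality $z\ge\alpha/\nu$, for both the integrated and the exponential autocorrelation time. The coefficient $\frac12$ does not depend on the dimension, on the range of the interaction, or on $q$ or $N$.

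The same proof applies to the geometric cluster algorithms for fluids and lattice gases \cite{GCA}, in which each rejection again enlarges the cluster. For the SW algorithm and its embedded versions, one can grow the clusters one after another, testing only bonds that lead to sites not yet in a cluster. Then $K$ is $V$ minus the number of clusters, and we recover the Li--Sokal bound in the form $\tau_{int,H}\ge C_h/2$.

The inequality $2R\,\tau_{int,H}\ge C$ cannot be improved even among Wolff algorithms. For two Ising spins with $H=-\sigma_1\sigma_2$, the energy is a two-state chain with nontrivial eigenvalue $-e^{-2\beta}$. One finds $2\tau_{int,H}=R=\tanh\beta$ and $C=\beta^2/\cosh^2\beta$. The ratio of the two sides is $(\sinh\beta/\beta)^2$, which tends to 1 as $\beta\to0$.

In two dimensions enough is known about the statics to make Corollary~1 explicit. The cases $q=3,4$ below use exponents established in the recent preprints \cite{Pei,q4}.

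\head{Corollary 2.}
Consider the Wolff algorithm for the critical nearest-neighbor $q$-state Potts model on the $L\times L$ periodic square lattice. As $L\to\infty$,
\begin{equation}
 \tau^{CPU}_{int,H}\;\ge\;
 \begin{cases}
  \pi^{-1}\log^2(1+\sqrt2)\,\log L-O(1) & \text{for } q=2,\\
  L^{2/5-o(1)} & \text{for } q=3,\\
  L^{1-o(1)} & \text{for } q=4.
 \end{cases}
\end{equation}
For $q=3,4$ the same bounds hold for a bounded observable $A$, defined in the proof, that detects circuits of diameter of order $L$.

\pf
For $q=2$, Ferdinand and Fisher \cite{FF} showed that
\[
 C_h=(2/\pi)\log^2(1+\sqrt2)\,\log L+O(1).
\]

For $q=3,4$ take $J_{xy}=1$ on nearest-neighbor pairs, and $p=1-e^{-\beta}$. Given $\sigma$, open each bond joining equal spins independently with probability $p$. The resulting bond configuration $\omega$ has the random-cluster law $\phi$. We use the FKG inequality, the domain Markov property and monotonicity in the boundary conditions, all of which can be found in \cite{Grimmett}.

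Let $\Omega_n=[-n,n]^2$. Let $D(n)$ be the difference between the probabilities that a bond at the origin is open, in the critical random-cluster measures on $\Omega_n$ with wired and with free boundary conditions. The static input is
\begin{equation}
 D(n)=n^{-\iota+o(1)} . \label{iota}
\end{equation}
Here $\iota=4/5$ for $q=3$ \cite[Theorem 1.1]{Pei}, and $\iota=1/2$ for $q=4$ \cite{q4}. These values correspond to $\nu=5/6$ and $\nu=2/3$ through the scaling relation $\nu=1/(2-\iota)$ of \cite{DCM}.

Put $n=\lfloor L/10\rfloor$. Let $O$ (resp.\ $O^*$) be the event that an open (resp.\ dual-open) circuit in $\Omega_{2n}\setminus\Omega_n$ surrounds $\Omega_n$. By \cite{DST}, each has probability at least some $c>0$, uniformly in $n$ and in the boundary condition on $\Omega_{4n}$. The same is therefore true on the torus.

Let $e$ be a bond in $\Omega_{n/2}$. Conditioning on the outermost circuit produces wired (resp.\ free) boundary conditions inside it. That circuit lies in the translate of $\Omega_{3n}$ centered at an endpoint of $e$. By monotonicity,
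\[
 \phi(\omega_e\mid O)-\phi(\omega_e\mid O^*)\;\ge\;D(3n).
\]
Let $G=\mathbf 1_O-\mathbf 1_{O^*}$. For any bond $e$,
\[
 \cov(G,\omega_e)=\phi(O)\,[\phi(\omega_e\mid O)-\phi(\omega_e)]
   +\phi(O^*)\,[\phi(\omega_e)-\phi(\omega_e\mid O^*)] .
\]
Both brackets are nonnegative by FKG, and for $e$ in $\Omega_{n/2}$ their sum is at least $D(3n)$. So the number $\mathcal N$ of open bonds satisfies $\cov(G,\mathcal N)\ge c'L^2D(3n)$, with $c'>0$.

Given $\sigma$, the variable $\mathcal N+pH$ has mean zero and variance at most $L^2/2$. Let $A(\sigma)$ be the conditional expectation of $G$ given $\sigma$. Then $|A|\le1$, and
\[
 -p\cov(A,H)=\cov(G,\mathcal N)-\cov(G,\mathcal N+pH)
 \;\ge\;c'L^2D(3n)-L .
\]
Since $\iota<1$, we get $\var(H)\ge\cov(A,H)^2\ge L^{4-2\iota-o(1)}$. Now (\ref{wolff}) and (\ref{wolffA}) bound both autocorrelation times below by $L^{2-2\iota-o(1)}$.
\epf

\head{Example 3.} {\em Event-chain algorithms}\/ \cite{ECMC}.
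Write $H=\sum_iH_i$. The state moves along a deterministic path, and the term $H_i$ triggers an event at rate $\beta[dH_i/dt]_+$. At an event the direction of motion changes by a rule that does not involve $\beta$. Let one step be a chain of fixed length, and assume that the mean number of events in it is finite.

To find the next event, make a test at level $u=\int\sum_i[dH_i/dt]_+\,dt$, the integral being taken over the rest of the path. If there is a rejection, the returned value locates the event. The responsible term is then chosen with probability proportional to $[dH_i/dt]_+$. So this is a test algorithm, and $K$ is the number of events. Although detailed balance fails, Theorem~1 applies. For any factorization and any rule that is correct in an interval of temperatures, an effectively independent measurement of the energy requires on average at least $VC_h$ events.

\head{Example 4.} {\em A liquid--gas critical point.}\/
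Consider the lattice gas $n_x\in\{0,1\}$ on the $L\times L$ torus, with $H=-\sum_{\langle xy\rangle}n_xn_y$. Let $\pi^{(0)}$ give weight $\zeta$ to each particle, where $\zeta=e^{-2\beta_c}$ and $\beta_c=2\log(1+\sqrt2)$. In terms of $\sigma_x=2n_x-1$ and $M=\sum_x\sigma_x$,
\[
 H=-\tfrac14\sum_{\langle xy\rangle}\sigma_x\sigma_y-M-\tfrac12L^2 .
\]
Thus $\pi_\beta$ is the Ising model with coupling $\beta/4$ and field $\beta-\beta_c$, which is critical at $\beta_c$. There, spin-flip symmetry gives $\var(H)\ge\av{M^2}$. Also $\av{M^2}\ge cL^{15/4}$, because the critical two-point function at distances of order $L$ is at least of order $L^{-1/4}$ \cite{twopoint}.

So {\em every}\/ test algorithm that is correct near $\beta_c$ at this fugacity needs at least a multiple of $L^{15/4}$ rejections per effectively independent measurement of the energy at $\beta_c$. If each rejection costs a unit of CPU time, then
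\[
 z\;\ge\;7/4\;=\;\gamma/\nu ,
\]
however the clusters are constructed. This is the classical bound for {\em local}\/ dynamics. The SW algorithm for the equivalent zero-field Ising model is not subject to it, because it relies on the exact cancellation of the field at $\beta_c$. Its ghost-spin version uses coins of probability $e^{-2|\beta-\beta_c|}$, which are not Metropolis tests in our sense.

\head{Example 5.} {\em A first-order transition.}\/
Consider the Potts model on the $d$-dimensional torus of side $L$, with $d\ge2$ and $q$ sufficiently large, at the transition point $\beta_t$. Borgs, Chayes and Tetali \cite{BCT} proved the following for large $L$. The configurations with at most one third of the bonds satisfied have probability bounded away from zero. So do those with at least two thirds satisfied. All other configurations together have probability at most $e^{-cL^{d-1}}$. They deduced that the SW algorithm is exponentially slow.

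Take any test algorithm that makes at most $\kappa V$ rejections per step and is correct on $[\beta_t,(1+s_0)\beta_t]$, with $\kappa$ and $s_0$ independent of $L$. Apply Theorem~2 with $E_0=-2dV/3$ and $w=dV/3$. Then $\eta\le e^{-c'V}$, and for large $L$
\[
 \rho_{BB}(t)\;\ge\;1-t\,e^{-c''L^{d-1}} .
\]
So all these algorithms, reversible or not, take exponentially long to pass from one phase to the other.

\head{Example 6.} {\em Interacting self-avoiding walks.}\/
Give an $N$-step self-avoiding walk the weight $e^{-\epsilon m}$, where $m$ counts its nearest-neighbor contacts and $\epsilon\ne0$. Use a Metropolis algorithm whose proposal is reversible for the uniform measure, and let $f$ be the fraction of proposals that yield a different self-avoiding walk. It was suggested in \cite[note 19]{CPS} that the slowness of $m$ spreads to global observables such as the radius of gyration. With $\beta H=\epsilon m$ we have $R\le f$, and (\ref{tauint}) gives
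\[
 \tau_{int,A}\;\ge\;\frac{\epsilon^2}{2f\var(A)}
    \left(\frac{d\av A}{d\epsilon}\right)^{2} .
\]
If one accepts the usual, unproved, crossover scaling with exponent $\phi_\theta$, the right side is of order $N^{2\phi_\theta}/f$ for a global observable at the theta point. For $\phi_\theta=\frac12$ this is the order suggested there. In the good-solvent regime the same scaling gives only $1/f$, so we do not settle the question in that regime.

\bigskip

Finally, the Boltzmann form of the tests is not essential for Theorem~1. Suppose that the program may also toss coins from a finite list, with probabilities $p_j(\beta)$ that are differentiable at $\beta$ and lie strictly between 0 and 1 there. Let $n_c<\infty$ be the mean number of tosses per step. Then Theorem~1 holds with $R$ replaced by
\begin{equation}
 R+\kappa_0\,n_c,\qquad
 \kappa_0=\max_j\frac{\beta^2p_j'(\beta)^2}{\min(p_j,1-p_j)^2} .
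\end{equation}
To see this, put $\delta_j=p_j((1+s)\beta)-p_j(\beta)$. For small $s$, define $\Lambda_+$ using the true coins $p_j+\delta_j$, and $\Lambda_-$ using fictitious coins $p_j-\delta_j$. Then (\ref{minus}) and (\ref{plus}) are unchanged. Each toss multiplies $\Lambda_+\Lambda_-$ by $1-\delta_j^2/p_j^2$ or by $1-\delta_j^2/(1-p_j)^2$. For any $\kappa>\kappa_0$ and small $s$, both factors exceed $e^{-\kappa s^2}$. So we may subtract $\kappa s^2/2$ per toss from $W_s$, derive (\ref{second}) as before, and let $\kappa$ decrease to $\kappa_0$. This covers heat-bath and plaquette rules for discrete spins, whenever their probabilities satisfy the stated condition.

Our results say nothing about algorithms that compute freely with the numerical value of $\beta$, or that are correct at only one temperature. Nor do they decide whether $z=\alpha/\nu$ for the Wolff algorithm in the Ising model, as proposed in \cite{CB}. We have proved only the lower bound.

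\begin{thebibliography}{99}
\bibitem{note} A Wolff step for the Potts model can be realized by drawing all the SW bonds and recoloring one cluster. Its mean-square energy change is therefore at most twice that of an SW step. With \cite{LS}, this gives $\tau^{CPU}\ge{\rm const}\times C_h\av{|\Gamma|}/V$. For the critical square-lattice Ising model the right side tends to zero.
\end{thebibliography}

\end{document}
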